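# The Cost of Stopping Error Propagation with Low-Order Independence Tests in Ordered Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a variable ordering, the *SCD* algorithm of Lee, Yang and Park learns a Bayesian network with one independence test per pair of variables, each conditioned on a Markov blanket. In their experiments, missed arcs caused few later errors. We show how far such robustness can be guaranteed for algorithms that see only the verdicts of tests. Suppose that the tests are correct, except that dependence carried by $k$ weak arcs may be missed. Fix integers $\lambda\ge6$ and $k\ge2(\lambda+1)$. Consider $n$-node networks with in-degree at most $d=\lceil k\ln n\rceil$ and blankets of size at most $5d$, and allow conditioning sets of size at most $\lambda d$. For every $\varepsilon>0$, every algorithm that makes at most $n^{\lfloor k/(\lambda+1)\rfloor-\varepsilon}$ tests has worst-case expected F-measure tending to zero. Yet *SCD* would be exact if it were told the $k$ arcs. Conversely, $n^{\lfloor k/(\lambda-1)\rfloor+o(1)}$ tests recover the parents of every node that has no weak incoming arc. We also give bounds for constant in-degree and for larger conditioning sets.

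## 1 Introduction

Bayesian networks are learned from data in order to see which features of a domain act on which others. Some dependences are too faint to detect, so a learner will miss a few arcs. This is tolerable if the rest of the network is unaffected. However, a fast constraint-based learner uses the arcs it has found to choose its next tests, so one mistake can cause another. Lee, Yang and Park [1] measured this *error propagation* for their *SCD* algorithm and attributed roughly a tenth of its errors to it. They proposed further heuristics and post-processing as a route to greater robustness.

We ask whether any algorithm as economical as *SCD* can be guaranteed against propagation. We assume that the ordering is known and that the algorithm sees only the verdicts of its tests. If conditioning sets are limited to a constant multiple of the blanket size, the answer is negative. For every fixed polynomial number of tests, a **constant number of weak arcs** can make almost the whole of a network of logarithmic degree unrecoverable. We also give an algorithm that stops the propagation. Its exponent is close to the lower bound, and equal to it for infinitely many parameter values.

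## 2 Bayesian Networks and Weak Arcs

A Bayesian network [2] is a directed acyclic graph $G$ with a conditional probability table at each node. Its structure can be learned with scores [3] or with conditional independence (CI) tests [4]. The *order* of a test is the size of its conditioning set.

With a known ordering, there are three basic constraint-based methods.

- Conditioning on all predecessors [5] takes $\binom n2$ tests, of order up to $n-2$.
- Searching through possible parent sets, as in [4], takes $O(n^{d+2})$ tests of order at most the in-degree $d$.
- *SCD* [1] takes $\binom n2$ tests. It conditions on the blanket of the earlier node in the graph learned so far.

In the first two methods a missed arc causes no other error. *SCD* combines few tests with low order, but relies on its earlier decisions.

Lower bounds on the number of error-free tests are known for unordered networks [6,7]. Korhonen, Fomin and Parviainen [8] prove such bounds for low-order tests in Markov networks. We use their idea of hiding separators at random so that the answers reveal nothing. Harviainen, Parviainen and Sharma [9] study exact identification when a bounded number of answers are wrong. Jahn et al. [10] control false positives with a conservative form of the PC algorithm. Instability of particular algorithms was already discussed in [4]. To our knowledge, no earlier result shows that a few missed arcs must spread through a network that is otherwise easy to learn.

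**Notation.** We write $X\prec Y$ when $X$ precedes $Y$, and all arcs point forward. The predecessors of $Y$ form the set $\mathcal V_{\prec Y}$ and induce the graph $G_{\prec Y}$. The parent set of $Y$ is $\Pi_Y$, and its *family* is $\{Y\}\cup\Pi_Y$. The *moral graph* joins any two nodes that share a family. The *Markov blanket* $MB(X,G)$ is the set of neighbours of $X$ in the moral graph. The F-measure of an output $H$ is $2|H\cap G|/(|H|+|G|)$, where graphs are regarded as sets of arcs.

We use two published facts.

- **Moralization [11].** A set $\mathbf Z$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the subgraph induced by $\{X,Y\}\cup\mathbf Z$ and their ancestors.
- **Generic faithfulness [12].** Fix a graph and finite state spaces, each of size at least two. Outside a Lebesgue null set of tables, the distribution is *faithful*: conditional independence holds exactly when d-separation does.

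**Definition 1 (Weak arcs).** An *instance with parameters* $(n,d,b,k)$, where $d\le b$, has an $n$-node graph $G$ with in-degree at most $d$ and blankets of size at most $b$. At most $k$ arcs are *weak*. The others are *strong* and form the graph $G^-$. The instance also has a tester whose answer to $(X,Y\mid\mathbf Z)$ is

1. "independent" if $\mathbf Z$ d-separates $X$ and $Y$ in $G$;
2. "dependent" if $X$ and $Y$ are d-connected given $\mathbf Z$ in $G^-$;
3. arbitrary otherwise.

Thus the tester never invents a dependence, and it can miss one only if that dependence needs a weak arc. An algorithm knows the ordering and the parameters, but not which arcs are weak.

**Definition 2 (Confinement).** A node is *damaged* if a weak arc enters it. An output *confines the errors* if it contains every strong arc and gives every undamaged node its exact parent set.

## 3 Sequential Discovery with Weak Arcs

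This section gives two algorithms that confine the errors. Both rest on the following lemma, whose first case extends the separation statement in Theorem 1 of [1] to supersets of the blanket.

**Lemma 1.** *Let $X\prec Y$, $X\notin\Pi_Y$ and $\mathbf Z\subseteq\mathcal V_{\prec Y}\setminus\{X\}$. If $\mathbf Z$ contains $MB(X,G_{\prec Y})$ or contains $\Pi_Y$, then $\mathbf Z$ d-separates $X$ and $Y$.*

*Proof.* In the moral graph of $G_{\preceq Y}$, the neighbours of $X$ are $MB(X,G_{\prec Y})$ and those of $Y$ are $\Pi_Y$. Removing $\mathbf Z$ therefore isolates one of the two nodes. The moral graph in the moralization criterion is a subgraph of this one. □

In particular, suppose that *SCD* is given the weak arcs in advance and tests only the other pairs. By induction along the ordering, it recovers $G$ exactly with at most $\binom n2$ tests of order at most $b$. All the difficulty of an instance is therefore caused by its weak arcs.

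### 3.1 Basic Algorithm

The algorithms keep a graph $H$, described by parent lists $P_Y$. Let $s\ge b$ be the largest order allowed. For $X\prec Y$, the call $\mathrm{ind}(X,Y\mid\mathbf Z)$ first intersects $\mathbf Z$ with $\mathcal V_{\prec Y}\setminus\{X\}$. If more than $s$ nodes remain, it returns false without testing. Otherwise it returns true exactly when the tester answers "independent".

A pair is excluded from $H$ only after a true call, so a strong arc is never lost.

**Algorithm 1.** *Screen and prune*

**Input:** Ordering, tester, $d$, $s$
**Output:** Structure $H$

For each $Y$ in order:

1. Set $P_Y\Leftarrow\{X\prec Y:\ \mathrm{ind}(X,Y\mid MB(X,H_{\prec Y}))\text{ is false}\}$.
2. For each $X\in P_Y$, remove $X$ if $\mathrm{ind}(X,Y\mid\mathbf Z)$ holds for some $\mathbf Z\subseteq P_Y$ with $|\mathbf Z|\le d$.

Call a node *exposed* if it belongs to the family, in $G$, of a damaged node. At most $k(d+1)$ nodes are exposed. Put $K=d+k(d+1)$.

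A learned graph on an initial segment of the ordering is *good* if it confines the errors on that segment and the lists of its damaged nodes contain only exposed nodes.

**Lemma 2.** *If $H_{\prec Y}$ is good, then $MB(X,H_{\prec Y})=MB(X,G_{\prec Y})$ for every unexposed $X\prec Y$. After Step 1, the list $P_Y$ contains only parents of $Y$ and exposed nodes, so $|P_Y|\le K$.*

*Proof.* In either graph, every family containing an unexposed $X$ is the family of an undamaged node. These families agree in the two graphs, so the blankets agree. If $X\notin\Pi_Y$, its test in Step 1 has order at most $b$ and answers "independent" by Lemma 1. □

**Theorem 1.** *If $s\ge b$, Algorithm 1 confines the errors with at most $\binom n2+nK(K+1)^d$ tests.*

*Proof.* We show by induction that $H$ stays good. If $Y$ is damaged, its parents are exposed, so by Lemma 2 all of $P_Y$ is exposed. If $Y$ is undamaged, then $\Pi_Y\subseteq P_Y$ throughout. The choice $\mathbf Z=\Pi_Y$ in Step 2 then removes every other node. The number of tests follows from $|P_Y|\le K$. □

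### 3.2 Variant Algorithm

Step 2 is expensive when $d$ is large. The variant instead guesses up to $c$ missing members of each blanket. It does so only until $P_Y$ is small enough to serve as a conditioning set.

Arrange the sets of at most $c$ nodes in a cycle, whose length is $N\le(n+1)^c$. Each node $X$ has a pointer $A(X)$ into this cycle. The pointers are never reset. Put

$$m=d+2k+\left\lfloor\frac{kd}{c+1}\right\rfloor .$$

**Algorithm 2.** *Screen, guess and prune*

**Input:** Ordering, tester, $d$, $b$, $k$, $s$, $c$
**Output:** Structure $H$

For each $Y$ in order:

1. Form $P_Y$ as in Algorithm 1.
2. While $|P_Y|>m$, sweep through all $X\in P_Y$. Remove $X$ if $\mathrm{ind}(X,Y\mid MB(X,H_{\prec Y})\cup A(X))$ holds. Otherwise advance $A(X)$.
3. For each $X\in P_Y$, remove $X$ if $\mathrm{ind}(X,Y\mid P_Y)$ holds. Add $Y$ to $H$ with parents $P_Y$.
4. For each $X$ with $|MB(X,H)|>b$, *check* every child of $X$ in $H$ that has not been checked before.

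To *check* $W$, go through all $X\in P_W$ and all sets $A$ of at most $c$ nodes. Remove $X$ from $P_W$ if

$$\mathrm{ind}(X,W\mid MB(X,H_{\prec W})\cup A)\quad\text{or}\quad\mathrm{ind}(X,W\mid P_W\cup A).$$

**Theorem 2.** *If $s\ge c+\max\{b,m\}$, Algorithm 2 confines the errors and outputs at most $km$ false arcs. The number of tests is*

$$\binom n2+O\!\left(K^2n+K^2(b+k)(n+1)^c\right).$$

*Proof.* Call $X$ *light* if it is not an endpoint of a weak arc and at most $c$ weak arcs enter its children in $G$. Each weak arc enters a child of at most $d$ nodes. Hence at most $2k+\lfloor kd/(c+1)\rfloor=m-d$ nodes are not light.

For light $X$, let $A_X$ be the set of tails of the weak arcs entering its children. Since $H$ keeps all strong arcs, for every $Y\succ X$ we have

$$MB(X,G_{\prec Y})\subseteq MB(X,H_{\prec Y})\cup A_X. \tag{1}$$

We prove by induction that, when the turn of $Y$ begins, $H_{\prec Y}$ is good and

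$$|MB(X,H_{\prec Y})|\le b\quad\text{for every light }X\prec Y. \tag{2}$$

Later steps change $H_{\prec Y}$ only by deleting arcs that are not strong. Both properties therefore persist once established. By (1), (2) and Lemma 1, the guess $A_X$ removes any light non-parent $X$ from $P_Y$.

1. *Step 2 terminates.* While $|P_Y|>m$, the list contains a light non-parent. Every such node is removed within one cycle of its pointer.

2. *Goodness extends to $Y$.* If $Y$ is damaged, Lemma 2 shows that all of $P_Y$ is exposed. Otherwise $\Pi_Y\subseteq P_Y$ and $|P_Y|\le m$, so Step 3 removes exactly the non-parents.

3. *Effect of checking a node $W\preceq Y$.* The first kind of call removes every light non-parent. Suppose that at most $c$ weak arcs enter $W$, and take $A$ to be their tails. Then $P_W\cup A$ contains $\Pi_W$ and has size at most $m+c$. In this case the second kind of call removes every non-parent.

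4. *Property (2) extends to the next turn.* Let $X\preceq Y$ be light. After Step 4, either its blanket has size at most $b$, or all its children in $H$ have been checked. In the second case, item 3 shows that each remaining child $W$ is a true child. At most $c$ weak arcs enter such a $W$, so item 3 also gives $P_W\subseteq\Pi_W$. Moreover $P_X=\Pi_X$, because $X$ is undamaged. Thus $MB(X,H)\subseteq MB(X,G)$.

This completes the induction. False arcs enter only the at most $k$ damaged nodes, and each list has length at most $m$.

It remains to count the tests. Steps 1 and 3 use at most $\binom n2+nK$.

A node that triggers Step 4 is exposed, by Lemma 2. Over the whole run it has at most $b+k$ children in $H$, since each is a true child or is damaged. So there are at most $K(b+k)$ checks, each using at most $2KN$ tests.

Charge each sweep of Step 2 to a light non-parent $X$ that is in the list when the sweep begins. This node is exposed, and the sweep either removes it or advances its pointer. There are at most $nK$ removals in all. In a turn where $X$ is not a parent, its pointer cannot leave $A_X$. There are at most $b$ turns where $X$ is a parent, so in the other turns its pointer advances at most $(b+1)N$ times in total. Hence there are at most $nK+K(b+1)N$ sweeps, each using at most $K$ tests. □

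Theorem 1 is useful for small in-degree. For large in-degree, Theorem 2 needs an exponent $c$ of about $kd/(s-d)$. We next show that a cost of this kind is necessary even to recover a small part of the network.

## 4 Lower Bound

We construct networks in which a few missed arcs hide the parents of one layer. Those missing parents then hide the parents of the next layer, and so on.

### 4.1 Networks

Let $a,c,g,h$ be positive integers, and put

$$t=ag,\qquad M=\left\lfloor\frac{n}{g\ln n}\right\rfloor .$$

Assume that

$$n\ge64,\qquad h\mid t,\qquad t\le\sqrt n,\qquad M\ge c,\qquad d\ge\max\{a+c+1,\ h+1\}. \tag{3}$$

Let $r\ge1$ be the largest integer with $2^rt\le n/4$. The nodes appear in the following order.

1. There are $M$ disjoint directed paths with $g$ nodes each, called *chains*.
2. A layer $L_0$ has $t$ parentless nodes, divided into $g$ groups of size $a$.
3. Nodes $C_1,\dots,C_g$ follow. Every node of the $i$-th group is a parent of $C_i$.
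4. Layers $L_1,\dots,L_r$ have sizes $|L_i|=2^it$. Each is divided into consecutive *blocks* of size $2h$.
5. Isolated nodes bring the total to $n$.

A directed path runs through $C_1,\dots,C_g$ and then through all of $L_1$ in order. Let $R$ consist of the layers and the $C_i$. Both $R$ and the union of the chains have at most $n/2$ nodes, so the construction fits.

Everything so far is public. The remaining arcs depend on a *secret*, whose parts are chosen uniformly and independently.

- Choose $c$ of the chains. For each $i$, add an arc from the $i$-th node of each chosen chain to $C_i$. These $cg$ arcs are the only weak arcs.
- For $0\le i<r$, choose an ordered partition of $L_i$ into *clusters* of size $h$. Add all arcs from the $j$-th cluster of $L_i$ to the $j$-th block of $L_{i+1}$.

The in-degree is at most $d$. Since $|L_r|>n/8$, there are more than $hn/8$ arcs.

The blanket of a chain node has size at most $d+2$, and that of $C_i$ at most $2d$. The blanket of a layer node is covered by at most two families, its own cluster, the block fed by that cluster, and the path predecessor of that block, if any. It has size at most $2d+3h$. Thus all blankets have size at most $5d$.

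Our tester will be the exact CI test of a distribution. To define it, let $G^*$ be the subgraph of $G$ on $R$, with one extra parentless node $B$ that points to every $C_i$.

**Lemma 3.** *There are binary tables for $G^*$ in which $B$ is a fair bit and a statement $(X,Y\mid\mathbf Z)$ within $R$ is an independence exactly when it is a d-separation in $G^*$.*

*Proof.* Let $p=\Pr(B=1)$, and let $\theta$ denote the other tables. Fix a d-connected statement within $R$. By generic faithfulness, there are values $x,y,z$ for which

$$\Delta(p,\theta)=\Pr(x,y,z)\Pr(z)-\Pr(x,z)\Pr(y,z)$$

is a nonzero polynomial. Its degree in $p$ is at most two.

Suppose that $\Delta(1/2,\theta)=0$ for all $\theta$. Any law on $R$ obtained with $p=0$ or $p=1$ is also obtained with $p=1/2$ and tables that ignore $B$. Hence $\Delta(0,\theta)=\Delta(1,\theta)=0$ as well. Three roots force $\Delta\equiv0$, a contradiction.

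So $\Delta(1/2,\cdot)$ is a nonzero polynomial. There are finitely many statements, and almost every $\theta$ works for all of them. □

Each variable of $G$ is now a pair of bits. The first bits follow a distribution faithful to $G^-$. The second bits are independent of the first bits and are generated as follows.

- Each chain draws an independent fair bit and copies it along the chain. Each isolated node draws its own fair bit.
- Let $B$ be the sum modulo 2 of the bits of the $c$ chosen chains. The nodes of $R$ use the tables of Lemma 3.

Every $C_i$ can compute $B$ from its weak parents, so this distribution factorizes according to $G$. Conditional mutual information is the sum of its values for the first and the second bits. Therefore every d-connection in $G^-$ is a dependence. The exact test $I(X;Y\mid\mathbf Z)>0$ thus satisfies Definition 1, and we have an instance with parameters $(n,d,5d,cg)$.

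### 4.2 Error Propagation Analysis

Call a test $(X,Y\mid\mathbf Z)$ *lucky* if the set $Q=\{X,Y\}\cup\mathbf Z$ meets all $c$ chosen chains or contains a whole cluster.

**Lemma 4.** *Every test has a default answer, not depending on the secret, that the tester gives whenever the test is not lucky.*

*Proof.* Suppose that the test is not lucky. Some chosen chain misses $Q$, so $B$ is independent of the second bits of $Q\setminus R$. Also, $G^-$ has no arc between $R$ and its complement. Hence the variables in $Q\setminus R$ are jointly independent of those in $R$. There are four cases.

1. *Exactly one of $X,Y$ lies in $R$.* The answer is "independent".

2. *Neither lies in $R$.* We may drop $\mathbf Z\cap R$. For the first bits, independence is decided by d-separation among the chains and isolated nodes, which are public. The law of their second bits does not depend on the secret either.

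In the remaining cases $X,Y\in R$, and we may drop $\mathbf Z\setminus R$. The subgraph of $G^-$ on $R$ is contained in $G^*$. By Lemma 3, the answer is therefore given by d-separation in $G^*$. Let $D$ consist of $Q\cap R$ and its ancestors in $G^*$.

3. *$Q$ misses $L_1\cup\dots\cup L_r$.* Then $D\subseteq L_0\cup\{B,C_1,\dots,C_g\}$. The graph on these nodes is public, so the answer does not depend on the secret.

4. *$Q$ meets $L_1\cup\dots\cup L_r$.* Then $D$ contains a node of $L_1$. By the public path, it contains all the $C_i$, and hence $B$ and all of $L_0$. In the moral graph of $D$, the node $B$ is adjacent to every $C_i$ and every node of $L_0$.

   No cluster lies in $\mathbf Z$, so every node of $L_i$ with $i\ge1$ has a parent in $L_{i-1}\setminus\mathbf Z$. Following such parents down to $L_0$ where necessary, we join both $X$ and $Y$ to $B$ by paths that avoid $\mathbf Z$. By moralization, the answer is "dependent". □

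**Theorem 3.** *Assume (3), and put $q=s+2$. For every randomized algorithm that makes at most $T$ tests of order at most $s$, there is an instance with parameters $(n,d,5d,cg)$ and more than $hn/8$ arcs on which its expected F-measure is at most*

$$T\left[\left(\frac qM\right)^{c}+q\left(\frac qt\right)^{h-1}\right]+\frac{16}{\ln n}+\frac{114\,d}{\sqrt n}. \tag{4}$$

*The tester is the exact CI test of a Bayesian network with four states per variable.*

*Proof.* We first bound the probability, over the secret, that a fixed test is lucky. Its set $Q$ meets at most $q$ chains. So it meets all the chosen chains with probability at most $(q/M)^c$.

Let $q_i=|Q\cap L_i|$. Each cluster of $L_i$ is a uniform $h$-subset of that layer. The probability that $Q$ contains a cluster is therefore at most

$$\sum_{i<r}\frac{|L_i|}{h}\left(\frac{q_i}{|L_i|}\right)^{h}
=\sum_{i<r}\frac{q_i}{h}\left(\frac{q_i}{|L_i|}\right)^{h-1}
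\le q\left(\frac qt\right)^{h-1}.$$

Fix the coins of the algorithm and run it on the default answers. If it would exceed its limits, stop it and let it output the empty graph. This gives a fixed list of at most $T$ tests and a fixed output $H_0$. By Lemma 4, the real run is identical unless a test on the list is lucky. The first term of (4) bounds the probability of that event.

It remains to bound the expected F-measure of $H_0$. Call an arc *deep* if it goes from a cluster of some $L_i$ with $|L_i|\ge\sqrt n$ to the corresponding block. A fixed pair is a deep arc with probability at most $h/\sqrt n$. Deep arcs thus contribute at most $2h/\sqrt n$ to the expected F-measure.

The chains contain at most $n/\ln n$ arcs. Every other arc that is not deep enters some $C_i$, or $L_1$, or a layer of size less than $2\sqrt n$. There are at most $3t+4\sqrt n\le7\sqrt n$ such nodes. Since $|G|>n/8$, the arcs that are not deep contribute at most

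$$\frac{2\,(n/\ln n+7d\sqrt n)}{n/8}=\frac{16}{\ln n}+\frac{112\,d}{\sqrt n}.$$

As $h\le d$, this proves (4) on average over the coins and the secret. Hence it holds for some secret. □

**Remark.** The same tester arises from a threshold test $I(X;Y\mid\mathbf Z)>\tau$ on a *strictly positive distribution faithful to $G$*. Let $2\tau$ be the least positive value of $I(X;Y\mid\mathbf Z)$ in the distribution above. These finitely many quantities are continuous in the tables, and positive faithful tables are dense. Choose such tables close enough that every quantity changes by less than $\tau$. The threshold test then gives the same verdicts. The value of $\tau$ may be very small.

### 4.3 Comparison of the Bounds

In this subsection $b=5d$, tests have order at most $s$, and $n\to\infty$. We say that a number of tests *fails* if every randomized algorithm limited to that number has worst-case expected F-measure tending to zero. An output with F-measure $f$ has at least $(1-f)|G|$ missing or false arcs. A failing algorithm thus makes asymptotically at least as many errors as the empty graph.

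**Corollary 1 (Constantly many weak arcs).** *Fix integers $\lambda\ge6$ and $k\ge2(\lambda+1)$, and fix $\varepsilon>0$. Let $d=\lceil k\ln n\rceil$ and $s=\lambda d$. Then $n^{\lfloor k/(\lambda+1)\rfloor-\varepsilon}$ tests fail, while $n^{\lfloor k/(\lambda-1)\rfloor+o(1)}$ tests confine the errors.*

*Proof.* In Theorem 3 take $g=\lambda+1$, $c=\lfloor k/g\rfloor$ and $a=h=d-c-1$. Then $(q/M)^c=n^{-c+o(1)}$. Also $q/t\to\lambda/(\lambda+1)<e^{-1/g}$, so for large $n$

$$(q/t)^{h-1}\le e^{-(d-c-2)/g}=O(n^{-c}).$$

Thus (4) tends to zero.

For the upper bound take $c=\lfloor k/(\lambda-1)\rfloor\ge2$ in Theorem 2. Since $k/(c+1)<\lambda-1$, we have $c+\max\{5d,m\}\le\lambda d$ for large $n$. □

The two exponents both equal $c$ whenever $c\ge2$, $\lambda\ge2c+2$ and $k=c(\lambda+1)$. For example, take $\lambda=8$ and 27 weak arcs. With $n^{3-\varepsilon}$ tests, every algorithm makes $\Omega(n\log n)$ errors in expectation on some instance. With $n^{3+o(1)}$ tests, Algorithm 2 makes $O(\log n)$ errors on every instance.

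**Corollary 2 (Larger conditioning sets).** *Fix an integer $c\ge2$ and $\varepsilon>0$. Let $d\ge c\ln n$ and $6d\le s\le n^{o(1)}$. If $k\ge4cs/d$, then $n^{c-\varepsilon}$ tests fail. If $k\le cs/(2d)$, then $n^{c+o(1)}$ tests confine the errors.*

*Proof.* For the first claim take $a=h=d-c-1$ and $g=\lceil3s/d\rceil$, so that $cg\le k$. For large $n$ we have $q/t\le1/e$, and the bracket in (4) is at most $n^{-c+o(1)}$. For the second claim, $m\le s/6+s/2+o(s)$ and $b\le5s/6$, so Theorem 2 applies. □

**Corollary 3 (Constant in-degree).** *Fix $d\ge4$, $s\ge5d$ and $0<\alpha<1/2$, and let $k=\lfloor n^\alpha\rfloor$. Then $o(k^{d-2})$ tests fail, while $O(n^2+nk^{d+1})$ tests confine the errors.*

*Proof.* Take $a=1$, $c=d-2$ and $h=d-1$. Let $g$ be the largest multiple of $h$ with $cg\le k$. Then $t=\Theta(k)$, and $M\ge k$ for large $n$. The bracket in (4) is $O(k^{-(d-2)})$. The upper bound is Theorem 1. □

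## 5 Conclusion and Future Work

The robustness observed for *SCD* cannot be made a worst-case guarantee at comparable cost, for algorithms that use only test verdicts of bounded order. In the setting of Corollary 1, the exponent of the number of tests must grow like $kd/s$. Below the lower bound, no post-processing of the verdicts keeps the F-measure away from zero. At the upper bound, the errors stay at the nodes that the weak arcs enter. Three questions remain.

- **Numerical information:** Theorem 3 does not cover algorithms that read mutual information values or scores, such as the *SCD-K2* hybrid of [1]. It would be useful to know how much these values help.
- **Strength of dependence:** We give no lower bound on the threshold $\tau$. A construction with inverse-polynomial $\tau$ would connect the result with tests on polynomially many samples.
- **The remaining gap:** Corollary 1 leaves the exact exponent open when $\lfloor k/(\lambda+1)\rfloor$ and $\lfloor k/(\lambda-1)\rfloor$ differ.

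## References

1. S. Lee, J. Yang, and S. Park, "A new polynomial time algorithm for Bayesian network structure learning," in *ADMA 2006*, LNAI 4093, pp. 501–508, 2006.
2. J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
3. G. F. Cooper and E. Herskovits, "A Bayesian method for the induction of probabilistic networks from data," *Machine Learning*, vol. 9, pp. 309–347, 1992.
4. P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*. Springer-Verlag, 1993.
5. N. Wermuth and S. L. Lauritzen, "Graphical and recursive models for contingency tables," *Biometrika*, vol. 70, pp. 537–552, 1983.
6. E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash, "A recursive Markov boundary-based approach to causal structure learning," arXiv:2010.04992, 2020.
7. M. Franquesa Monés, J. Zhang, and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.
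8. T. Korhonen, F. V. Fomin, and P. Parviainen, "Structural perspective on constraint-based learning of Markov networks," in *AISTATS*, 2024.
9. J. Harviainen, P. Parviainen, and V. S. Sharma, "Learning Bayesian and Markov networks with an unreliable oracle," arXiv:2603.09563, 2026.
10. E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman, "Causal discovery with false positive error control," arXiv:2611.25376, 2026.
11. S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, pp. 491–505, 1990.
12. C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *Uncertainty in Artificial Intelligence*, pp. 411–418, 1995.
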